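# The Limits and the Power of Adaptive Polynomial Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which nonlinear functions can be learned at roughly the price of linear ones when features are arbitrarily correlated? For statistical query algorithms on Boolean features we give a complete answer. A class is learnable at cost subquadratic in the dimension exactly when its level sets have linear separators of polynomial weight, and one single-pass algorithm then learns it. If the signal is gated by an unknown monomial, the same characterization holds in every degree, so no adaptive rule has a better exponent than the best fixed expansion. After a small random perturbation of the data, however, an adaptive expansion learns sparse multilinear polynomials with nearly linear dependence on the dimension, and in polynomial time up to logarithmic degree.

## 1 Introduction

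The usual way to strengthen a linear learner on $d$ features is to hand it all monomials of degree at most $t$, at a price of about $d^t$. Agarwal, Beygelzimer, Hsu, Langford and Telgarsky [2] proposed growing the monomials during training, multiplying those with large weights by base features. Their algorithm, `apple`, compared well with quadratic and cubic expansions in experiments. They justified its growth rule for a single monomial under a product distribution, and suggested that the reasoning extends further. How much can any such rule gain when features are dependent?

We first settle the worst case for statistical query (SQ) learners. We attach to each class of targets an integer, its *expansion degree*. This is the least degree at which its level sets can be separated by polynomials of polynomial weight.

- Every class of expansion degree one is learned by a single online algorithm, within a logarithmic factor of the per-example time of linear learning. Every other class has cost exponent at least two (Theorem 1).
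- If the target departs from a baseline only where an unknown monomial is active, the best exponent of $d$ equals the expansion degree whenever that degree exceeds one (Theorem 2).

These results make no assumption on the class, and allow the learner arbitrary adaptive queries and unlimited computation. They show that the single-monomial example of [2] remains easy under every distribution, that a sum of two monomials does not, and that $s$ monomials need exponent at least $s-1$.

We then show that the hard distributions are fragile. Take any distribution on $[0,1]^d$ and apply a little dropout and rescaling, with parameters drawn once at random. A modified growth rule now learns every $s$-sparse multilinear polynomial of degree $k$ in time $\tilde O(d)\cdot\mathrm{poly}(s,2^k,1/\epsilon)$ (Theorem 5).

**Related work.** Adaptivity is best understood under product distributions. Andoni et al. [3] learn sparse polynomials there, and Kalai, Samorodnitsky and Teng [19] analyze greedy feature growth when the biases are randomly perturbed. The leap complexity of [1, 17] gives the exact query exponent of a fixed target, and can be far smaller than the non-adaptive exponent. Chandrasekaran and Klivans [5] extend smoothed junta learning to Markov random fields. Theorem 5 builds on the anti-concentration idea of [19], but assumes no model of the underlying dependence.

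Distribution-free characterizations by margins are known for restricted learners: those making only correlational queries [9], and those whose label-dependent queries are non-adaptive [7]. For unrestricted learners, Patel [23] recently separated SQ learnability from dimension complexity. Theorems 1 and 2 recover a characterization for unrestricted learners by measuring the price of irrelevant features. To our knowledge, no such characterization was known.

Our lower bound uses dual witnesses for threshold weight, as in [25], and a planting calculation of the kind used in [11, 17]. Chen et al. [6] earlier used adversarial Massart noise to transfer correlational lower bounds to general queries. The new step here is to hide an *arbitrary* dual witness from unlabeled statistics while keeping the regression model exactly correct.

The matching upper bound assembles known ideas: multiplicative weights on a fixed expansion [21], boosting over level sets [13, 15, 18], and hedging between adjacent forecasts [12, 14]. Globus-Harris et al. [13] characterize when such boosting reaches the Bayes predictor. Our results say when no other SQ method can do better.

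## 2 Fixed polynomial expansions

In this section $x\in\{0,1\}^d$ and $y\in[-1,1]$. A *class* $\mathcal F$ is any set of functions $f:\{0,1\}^\ell\to[-1,1]$, where $\ell$ may vary. The conditional mean $\mathbb E[y\mid x]$ is some $f\in\mathcal F$ applied to $\ell$ unknown distinct coordinates, and we write it as $f(x)$. The distribution of $x$ is arbitrary. The *error* of a predictor $h$ is $\mathbb E|h(x)-f(x)|$.

### 2.1 Algorithm description

Let $\Phi$ be the set of monomials of degree at most $t$, including the constant. Algorithm 1 keeps one linear model over $\Phi$ for each output level $c$. The sign of that model indicates whether the prediction should lie above or below $c$.

**Algorithm 1** (`levels`). Input: degree $t$ and an integer $J\ge2$.

1. Put $\eta=2/J$. For each $c\in\{-1,-1+\eta,\dots,1\}$, set $\theta_c=0\in\mathbb R^\Phi$. At all times, define
$$w_c(u)=\frac{\sinh(\eta\theta_c(u))}{\sum_{v\in\Phi}\cosh(\eta\theta_c(v))},\qquad g_c(x)=\sum_{u\in\Phi}w_c(u)u(x).$$
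2. On receiving $x$, choose a distribution $q$ on the levels.
   - If $g_{-1}(x)\le0$, put all mass on $-1$.
   - Otherwise, if $g_1(x)\ge0$, put all mass on $1$.
   - Otherwise, find by bisection adjacent levels $c<c'$ with $g_c(x)>0\ge g_{c'}(x)$. Mix them so that $q(c)g_c(x)+q(c')g_{c'}(x)=0$.
3. Predict $\hat y=\sum_c q(c)\,c$.
4. On receiving $y$, add $q(c)(y-c)u(x)$ to each $\theta_c(u)$, and return to step 2.

An update touches at most two models, and only the monomials active in $x$. The denominators can be maintained incrementally. An example therefore takes $O(\log J)$ times the arithmetic of a linear learner on $\Phi$.

### 2.2 Level sets and a characterization of learning cost

The *weight* of a polynomial is the sum of the absolute values of its coefficients. Call $P$ an *$\alpha$-separator for $f$ at level $c$* if
$$(f(z)-c)\,P(z)\ \ge\ |f(z)-c|-\alpha\qquad\text{for all }z\in\{0,1\}^\ell. \tag{1}$$
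For example, (1) holds if $P\ge1$ where $f>c$ and $P\le-1$ where $f<c$.

The *expansion degree* of $\mathcal F$ is the least $t\ge1$ with the following property. Every $f\in\mathcal F$ has, for all $c\in[-1,1]$ and $\alpha\in(0,1]$, an $\alpha$-separator at level $c$ of degree at most $t$ and weight at most $\mathrm{poly}(\ell/\alpha)$. One polynomial bound must serve the whole class. If there is no such $t$, the expansion degree is infinite.

We use the standard variance-sensitive form [10] of the SQ model [20]. The learner submits functions $\varphi(x,y)\in[0,1]$. It receives $p=\mathbb E\varphi$ up to an adversarial error of
$$\max\{1/N,\sqrt{p(1-p)/N}\}.$$
Its *cost* is $N$ times the number of queries, which is the work of averaging every query over $N$ examples. A learner has *exponent* $a$ if, given $d,\ell,\epsilon$, it reaches error $\epsilon$ with probability at least $2/3$ on every instance, at cost at most $d^a\,\mathrm{poly}(\ell/\epsilon)$.

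**Theorem 1.** *A class has a learner with exponent $a<2$ if and only if its expansion degree is one.*

For higher degrees, let $\mathcal F^\wedge$ consist of the *gated* functions
$$c+m\cdot(f-c),$$
where $f\in\mathcal F$, $c\in[-1,1]$, and $m$ is a monomial in additional variables. Such a target follows $f$ on an unknown segment of the population and equals a baseline elsewhere.

**Theorem 2.** *For every class $\mathcal F$ and integer $t\ge1$, the class $\mathcal F^\wedge$ has a learner with exponent $a<t+1$ if and only if $\mathcal F$ has expansion degree at most $t$. The lower bound needs only gates of degree $t+1$.*

Both upper bounds are attained by Algorithm 1.

**Proposition 3.** *Let $\epsilon\le1\le W$. Suppose $f$ has, at every level, an $(\epsilon/2)$-separator of degree at most $t$ and weight at most $W$. Run Algorithm 1 with $J=\lceil36W/\epsilon\rceil$ on any sequence with $\mathbb E[y_i\mid x_i,\text{past}]=f(x_i)$. Then for all $T\ge T_0=O(J^3t\log d)$,*
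$$\frac1T\sum_{i\le T}\mathbb E|\hat y_i-f(x_i)|\le\epsilon .$$
*A batch version is an SQ learner with error $\epsilon$ and cost $t\,d^t\log d\cdot\mathrm{poly}(J)$.*

It follows that if a gated class has any SQ learner of polynomial cost, however slow its computations, then it has a polynomial-time learner. That learner makes one pass, needs only $\mathrm{poly}(\ell/\epsilon)\log d$ examples, tolerates adversarially chosen inputs, and never changes its feature set.

The lower bounds use labels in $\{-1,1\}$. They cover growth rules driven by averaged gradients or by moments of the residual. For learners whose queries are affine in $y$, as squared-loss gradients are, they also hold with noiseless labels $y=f(x)$, because such queries have the same means.

The lower bounds concern SQ cost and do not bound the running time of all algorithms. Fast matrix multiplication, for instance, finds a noisy two-variable parity in subquadratic time [26].

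### 2.3 Sparse polynomials and decision lists

Let $\mathcal P_s$ be the class of $[-1,1]$-valued polynomials with at most $s$ nonconstant monomials, of any degree.

**Proposition 4.** *(i) The class $\mathcal P_s$ has expansion degree exactly $s$. (ii) Decision lists with values in $\{-1,1\}$ have infinite expansion degree, but have a learner with exponent $2$.*

By Theorem 1, the best exponent for $\mathcal P_2$ is $2$. Since $\mathcal P_{s-1}^\wedge\subseteq\mathcal P_s$, the best exponent for $\mathcal P_s$ lies between $s-1$ and $s$. The familiar parity construction gives a lower bound of only about $\log_2s$.

Part (ii) shows that the threshold in Theorem 1 is sharp. It also shows that the gate in Theorem 2 cannot be removed for any $t\ge2$.

## 3 Adaptive expansions on perturbed data

Fix any distribution of $z\in[0,1]^d$. Fix also a multilinear polynomial $f$ of degree at most $k$, with at most $s$ monomials and weight at most $s$. Laws $\nu_1,\dots,\nu_d$ on $[0,1]$ are then drawn independently, once. Each example is generated by drawing $z$ and independent $\xi_i\sim\nu_i$, and setting
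$$x_i=z_i\xi_i,\qquad |y|\le1,\qquad \mathbb E[y\mid x]=f(x).$$
The learner sees only $(x,y)$. Zero entries stay zero, so sparse data stay sparse.

Write $a_i=\mathbb E\xi_i$ and $b_i=\mathbb E\xi_i^2$. The perturbation is *$\kappa$-smooth* if each $a_i$ has density at most $\kappa$, and each $b_i$ has conditional density at most $\kappa$ given $a_i$.

For example, fix $\rho\le1/4$. Draw $a_i\in[1-2\rho,1-\rho]$ and $\lambda_i\in[1-\rho,1]$ uniformly and independently. Let $\xi_i=\lambda_i$ with probability $a_i/\lambda_i$, and $\xi_i=0$ otherwise. This combination of dropout and rescaling is $(2/\rho)$-smooth, and it keeps binary features two-valued.

### 3.1 Algorithm description

A *test of $\psi$ at scale $\theta$* passes if the sample mean of $\psi$ is at least $\theta U$. Here $U=\max\{1/2,1-E/\Lambda\}$, where $E$ is a fresh standard exponential variable. Each step of each iteration has its own stream of these variables. The parameters $\tau,\eta,\Lambda$ are set in Appendix A.4.

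**Algorithm 2** (`sweep`). Start with $L=\{\emptyset\}$ and $h=0$. Write $\phi_S=\prod_{j\in S}(x_j-p_j)$, where $p_j$ is the function of $x_1,\dots,x_{j-1}$ built in step 2. For $i=1,\dots,d$:

1. *Screen.* Test $\sigma(y-h)x_i$ at scale $\tau$, for $\sigma=\pm1$. If neither test passes, go to the next $i$. Otherwise, add $\sigma\tau x_i/2$ to $h$ for a passing sign, and clip $h$ to $[-1,1]$.
2. *Center.* Set $p_i=0$. Test $\sigma(x_i-p_i)\phi_S\phi_T$ at scale $\eta$, for $S,T\in L$ and $\sigma=\pm1$. When a test passes, add $\sigma\eta\phi_S\phi_T/2$ to $p_i$, clip $p_i$ to $[0,1]$, and restart the scan. Stop after a scan with no pass.
3. *Expand.* For each $S$ that is in $L$ at the start of this step and has $|S|<k$, test $\pm y\phi_{S\cup\{i\}}$ at scale $\tau$. If either test passes, add $S\cup\{i\}$ to $L$.

Finally, use fresh examples to fit a polynomial $\hat f$ of weight at most $s$ on the monomials $\{x^S:S\in L\}$ by least squares.

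### 3.2 A guarantee under arbitrary dependence

**Theorem 5.** *Suppose the perturbation is $\kappa$-smooth, and put $R=(2\kappa)^ks/(\epsilon\delta)$. Run Algorithm 2 on $R^{O(1)}\log^3d$ examples. With probability at least $1-\delta$ over the perturbation, the sample and the tests, it returns $\hat f$ with $\mathbb E(\hat f-f)^2\le\epsilon$, in time*
$$O(d+\text{number of nonzero entries in the sample})+R^{O(1)}\log^3d .$$
*The exponents are absolute constants.*

Like `apple`, the algorithm multiplies retained features by base features and keeps the promising products. Under dependence, a huge number of products can look promising for the same reason. Centering removes this redundancy, and a Bessel inequality then bounds $|L|$ independently of $d$.

Centering is chosen using the labels, so it could also cancel a true signal. The order of the sweep prevents this. Because $f$ is multilinear, no population statistic used before iteration $i$ depends on $b_i$. That parameter is still random when it is needed.

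We have not optimized the polynomial in $R$, and make no claim about practical performance.

## A Proofs and other technical material

### A.1 Lower bounds

Both lower bounds follow from a statement about a single function. The learner may know this function, and lacks only the positions of its variables.

**Theorem 6.** *Fix $t\ge1$, $f:\{0,1\}^\ell\to[-1,1]$, $c\in[-1,1]$ and $\alpha\in(0,1]$. Put $k=\ell+t+1$, and let $n\ge24k^2/\alpha$ be an integer. Suppose $f$ has no $\alpha$-separator at level $c$ of degree at most $t$ and weight at most $W=n^{(t+1)/2}$. Let*
$$g(z,u)=c+u_1\cdots u_{t+1}(f(z)-c).$$
*If $t=1$, we may instead take $g=f$.*

*Suppose a learner of cost $\Gamma$ learns $g$ in every dimension $d\le kn$, under every distribution, to error $\epsilon=\alpha^2(2k+1)^{-t}/12$. Then*
$$\Gamma+\frac2{\epsilon^2}\ \ge\ \frac{\alpha\,n^{t+1}}{C_t\,k^{2t+2}},$$
*where $C_t$ depends only on $t$.*

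We begin with a planting lemma. For a product law $\pi$ on a cube, let $e_j$ be coordinate $j$ normalized to mean zero and variance one, and let $e_S=\prod_{j\in S}e_j$. Sets $S$ range only over the coordinates that are nonconstant under $\pi$.

**Lemma 7.** *Let $g:\{0,1\}^r\to[-1,1]$ and $|c|<1$. Let $\nu$ be a law on $\{0,1\}^r$ whose support lies in that of a product law $\pi$, and suppose $\mathbb E_\nu(g-c)^2\ge4\epsilon$. Put*
$$\Delta=\sum_{S\ne\emptyset}\frac{(\mathbb E_\nu e_S)^2}{n^{|S|}}+\frac1{1-c^2}\sum_S\frac{(\mathbb E_\nu[(g-c)e_S])^2}{n^{|S|}}.$$
*Any learner that reaches error $\epsilon$ for $g$ in dimension $rn$ has cost satisfying $\Gamma+2/\epsilon^2\ge1/(3\Delta)$.*

*Proof.* Arrange the features in $r$ groups of size $n$. Under the null law $D_0$, all features are independent and those in group $j$ have law $\pi_j$. The label $y\in\{-1,1\}$ is independent of them, with mean $c$.

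For $I\in[n]^r$, define $D_I$ by drawing the features $(j,I_j)_{j\le r}$ jointly from $\nu$, and drawing $y\in\{-1,1\}$ with mean $g$ of these features. The other features stay independent, with their null laws. Each $D_I$ is a valid instance.

Expand a query $\varphi$ in the orthonormal product basis of $D_0$, using $\bar y=(y-c)/\sqrt{1-c^2}$ for the label. Write $I_S=\{(j,I_j):j\in S\}$. Basis functions involving an unplanted feature have mean zero under $D_I$. Hence
$$\delta_I:=\mathbb E_{D_I}\varphi-\mathbb E_{D_0}\varphi=\sum_{(S,b)\ne(\emptyset,0)}\hat\varphi(I_S,b)\,\mathbb E_{D_I}[e_S\,\bar y^{\,b}],$$
where $b\in\{0,1\}$ and $e_S$ is evaluated on the planted features. Cauchy–Schwarz gives
$$\delta_I^2\le\Delta\sum_{(S,b)\ne(\emptyset,0)} n^{|S|}\hat\varphi(I_S,b)^2.$$
For uniform $I$, the set $I_S$ is uniform over $n^{|S|}$ possibilities. By Parseval's identity,
$$\mathbb E_I\,\delta_I^2\le\Delta\,\mathrm{Var}_{D_0}(\varphi).\tag{2}$$

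Let $p_0$ and $p$ be the means of $\varphi$ under $D_0$ and $D_I$. If $p_0$ is not a legal answer under $D_I$, then
$$\mathrm{Var}_{D_0}(\varphi)\le p_0(1-p_0)\le p(1-p)+|\delta_I|<2N\delta_I^2.$$
By (2), this happens for at most a $2N\Delta$ fraction of $I$.

Fix the learner's coins and answer every query with its null mean. These answers are all legal except for at most a $2\Gamma\Delta$ fraction of $I$. The resulting predictor $h$ does not depend on $I$, and we may clip it to $[-1,1]$.

If $h$ has error at most $\epsilon$ under $D_I$, then
$$\mathbb E_{D_I}[(y-c)(h-c)]\ge\mathbb E_\nu(g-c)^2-2\epsilon\ge2\epsilon.$$
The same expectation is zero under $D_0$. So $\varphi=\frac12+\frac18(y-c)(h-c)$ has $\delta_I\ge\epsilon/4$. By (2), this happens for at most a $4\Delta/\epsilon^2$ fraction of $I$. Averaging over the coins gives $2/3\le2\Gamma\Delta+4\Delta/\epsilon^2$. ∎

*Proof of Theorem 6.* Let $P$ range over polynomials of degree at most $t$ and weight at most $W$. By hypothesis and compactness,
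$$\max_P\min_z\,\big[(f(z)-c)P(z)-|f(z)-c|\big]<-\alpha.$$
The minimax theorem gives a law $\mu$ with $W\max_{|S|\le t}|\mathbb E_\mu[(f-c)z^S]|<\mathbb E_\mu|f-c|-\alpha$. Therefore
$$\mathbb E_\mu|f-c|>\alpha,\qquad |\mathbb E_\mu[(f-c)z^S]|\le2/W\quad(|S|\le t).\tag{3}$$
Since $2/W\le\alpha/2$, the positive and negative parts of $f-c$ each have mean at least $\alpha/4$. Hence $1-c^2\ge1-|c|\ge\alpha/4$.

It remains to find $\nu$ and $\pi$ satisfying Lemma 7 with $\Delta=O_t(k^{2t+2}/(\alpha n^{t+1}))$.

*The case $t=1$ and $g=f$.* Put $\beta=2\ell/n$. Freeze each coordinate whose rarer value has $\mu$-probability below $\beta$ at its more common value. Let $\nu$ be the resulting law, and let $\pi$ be the product of its marginals.

Freezing changes $z$ with probability at most $2\ell^2/n$. By (3), we get $\mathbb E_\nu|f-c|\ge3\alpha/4$, so $\mathbb E_\nu(f-c)^2\ge4\epsilon$. We also get
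$$|\mathbb E_\nu[(f-c)z^S]|\le\zeta:=6\ell^2/n\qquad(|S|\le1).$$

Each unfrozen coordinate has variance at least $\beta/2$, and satisfies $\mathbb E_\nu e_j=0$, $\mathbb E_\nu e_j^2=1$ and $|e_j|\le\beta^{-1/2}$. Sets of size at most one thus contribute to $\Delta$ at most
$$\frac4\alpha\Big(\zeta^2+\frac\ell n\cdot\frac{4\zeta^2}{\beta/2}\Big)=\frac{20\zeta^2}\alpha.$$
For $|S|\ge2$, apply Cauchy–Schwarz to two factors of $e_S$ and bound the rest pointwise. This gives $\mathbb E_\nu|e_S|\le\beta^{-(|S|-2)/2}$. These sets contribute at most
$$\frac{17}\alpha\sum_{j\ge2}\Big(\frac\ell n\Big)^j\beta^{2-j}=\frac{34\ell^2}{\alpha n^2}.$$
So $\Delta=O(\ell^4/(\alpha n^2))$.

*The gated case.* Let $\pi$ make all $k$ bits $(z,u)$ independent with mean $1/3$. Then $|e_j|\le\sqrt2$, and $e_j$ has weight at most $3$. Let $A$ be the density with respect to $\pi$ of the law "$z\sim\mu$ and $u=\mathbf 1$". Its low-degree part
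$$A_{\le t}=\sum_{|S|\le t}\mathbb E_\pi[Ae_S]\,e_S$$
is bounded in absolute value by $(2k+1)^t$. Define
$$p=\tfrac13(2k+1)^{-t},\qquad B=1-pA_{\le t}\in[\tfrac23,\tfrac43],\qquad\Theta(u)=\prod_{j=1}^{t+1}\frac{3u_j-1}2,$$
$$H(z,u)=pA(z,u)+B(z,u)-B(z,\mathbf 1)\,\Theta(u).$$
This function has three properties.

- If $u=\mathbf 1$, then $\Theta=1$, so $H=pA$.
- If $u\ne\mathbf 1$, then $|\Theta|\le1/2$, so $H\ge0$.
- The last term is orthogonal to all polynomials of degree at most $t$. Hence $H_{\le t}=pA_{\le t}+B=1$.

Thus $H$ is the density of a law $\nu$ with $\mathbb E_\nu e_S=0$ for $1\le|S|\le t$.

Since $g-c$ vanishes unless $u=\mathbf 1$, we have $\mathbb E_\nu(g-c)^2\ge p\alpha^2=4\epsilon$. For $|S|\le t$, (3) gives
$$|\mathbb E_\nu[(g-c)e_S]|=p\,|\mathbb E_\mu[(f-c)\,e_S(z,\mathbf 1)]|\le2\cdot3^t/W.$$
For larger sets, use $e_S^2\le2^{|S|}$. Altogether,
$$\Delta\le\frac{16\cdot9^t}{\alpha W^2}\sum_{j\le t}\Big(\frac kn\Big)^j+\frac{17}\alpha\sum_{j>t}\Big(\frac{2k}n\Big)^j=O_t\Big(\frac{k^{t+1}}{\alpha n^{t+1}}\Big).\qquad∎$$

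### A.2 Upper bounds and the characterization

*Proof of Proposition 3.* Since $\|w_c\|_1\le1$, step 2 guarantees
$$\sum_cq(c)\,g_c(x)\,(y-c)\le\eta\qquad\text{for all }y\in[-1,1].\tag{4}$$
Indeed, the sum is nonpositive in the two endpoint cases. In the remaining case it equals $q(c)g_c(x)(c'-c)$.

The batch version replaces each increment in step 4 by its expectation, estimated to within $\eta/(J+1)$. This takes $(J+1)|\Phi|$ queries per round, with $N=O(J^4)$. By (4), the increments $v_c$ of $\theta_c$ in either version satisfy
$$\sum_c\langle w_c,v_c\rangle\le2\eta,\qquad\sum_c\|v_c\|_\infty\le3.$$

Let $\Psi(\theta)=\eta^{-1}\ln\sum_u2\cosh(\eta\theta(u))$, so that $\Psi(\theta)\ge\|\theta\|_\infty$. Hoeffding's lemma gives
$$\Psi(\theta_c+v_c)\le\Psi(\theta_c)+\langle w_c,v_c\rangle+\tfrac\eta2\|v_c\|_\infty^2.$$
Sum over levels and rounds. After $T\ge T_0=\lceil(J+1)\ln(2|\Phi|)/\eta^2\rceil$ rounds,
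$$\sum_c\|\theta_c\|_\infty\le8\eta T.$$

Let $P_c$ be the separator at level $c$. In the online version, $q_i$ is determined before $y_i$ is seen. Convexity and (1) give
$$\sum_{i\le T}\mathbb E|\hat y_i-f(x_i)|\le\frac{\epsilon T}2+\mathbb E\sum_{c,i}q_i(c)(y_i-c)P_c(x_i)=\frac{\epsilon T}2+\mathbb E\sum_c\langle P_c,\theta_c\rangle.$$
This is at most $(\epsilon/2+8\eta W)T$. In the batch version, estimation adds at most $\eta WT$, and we output the average of the $T_0$ predictors. Finally, $9\eta W\le\epsilon/2$. ∎

*Proof of Theorems 1 and 2.* Suppose a learner has exponent $a<t+1$, where $t=1$ for Theorem 1. We may assume $a\ge0$. In the setting of Theorem 6,
$$\Gamma+2/\epsilon^2\le n^a\,\mathrm{poly}(\ell/\alpha).$$
This contradicts the conclusion of that theorem for some $n=\mathrm{poly}(\ell/\alpha)$, with one polynomial serving all $f,c,\alpha$. So separators of degree at most $t$ and weight $n^{(t+1)/2}$ exist.

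Conversely, Proposition 3 gives every exponent larger than the expansion degree. It remains to check that gating does not raise this degree. Let $P$ be an $\alpha$-separator of weight $W$ for $f$ at level $c'$. Then
$$P+(W+1)\operatorname{sign}(c-c')\sum_{i\in m}(1-x_i)$$
is an $\alpha$-separator for $c+m(f-c)$ at level $c'$. Where $m=1$, it equals $P$. Where $m=0$ and $c\ne c'$, it has the sign of $c-c'$ and magnitude at least one. ∎

### A.3 Proof of Proposition 4

(i) Let $N_j$ count the variables of the $j$th monomial that equal zero. This is a linear polynomial of weight at most $2\ell$. The set $T(z)=\{j:N_j(z)>0\}$ determines $f(z)$. Choose signs $\sigma_T\in\{-1,1\}$ with $\sigma_{T(z)}(f(z)-c)\ge0$ for all $z$, and put
$$P=2\sum_{T\subseteq[s]}\sigma_T\prod_{j\in T}3sN_j.$$
Terms with $T\not\subseteq T(z)$ vanish at $z$. Relative to the term $T(z)$, its proper subsets contribute at most $(1+\frac1{3s})^s-1<\frac12$. So $\sigma_{T(z)}P(z)\ge1$, and $P$ is a separator of degree at most $s$ and weight at most $2(1+6s\ell)^s$.

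For the lower bound, let $f$ be the average of $s$ monomials on disjoint sets of $4s^2$ variables. Take $c=1/(2s)$ and $\alpha=1/(4s)$. Any separator then represents the OR of these monomials by its sign. By the one-in-a-box theorem [22] and De Morgan's laws, every such polynomial has degree at least $s$.

(ii) A $\frac12$-separator at level $0$ satisfies $fP\ge\frac12$. Scaling and rounding turn it into an integer sign representation, at the cost of a factor $\ell^{O(t)}$ in weight. Beigel [4] gives a decision list on $\ell$ variables for which every degree-$t$ integer sign representation has weight $2^{\Omega(\ell/t^2)}$. So the expansion degree is infinite.

The learner is a parallel form of Rivest's algorithm [24]. In each of $\ell+1$ rounds, it considers every literal or constant $u$ and every label $b$, and queries the probability that $x$ is not yet covered by a rule, $u(x)=1$, and $y\ne b$. It appends each new rule $(u,b)$ whose answer is at most $1/N$.

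By induction, after $j$ rounds every input that triggers one of the target's first $j$ rules is covered. Each of the $O(d)$ appended rules errs on mass at most $3/N$. So $N=O(d/\epsilon)$ suffices, and the cost is $O(d^2\ell/\epsilon)$. ∎

### A.4 Proof of Theorem 5

Set
$$\gamma=\frac\epsilon{2s^3},\quad G=\frac{s(32\kappa)^{k/2}}{\sqrt\gamma},\quad\tau=\Big(\frac\delta{8skG}\Big)^2,\quad M=2+\frac{8k}{\tau^2},\quad\eta=\frac1{kM}.$$
We first study the *ideal run*, in which tests use exact expectations. At scale $\theta$, a pass implies that the expectation is at least $\theta/2$. A failure implies that it is below $\theta$.

**Step 1: the list stays short.** Note that $|\phi_S|\le1$, and that clipping never increases the squared errors below. Each screening update lowers $\mathbb E(y-h)^2$ by at least $\tau^2/4$, so at most $4/\tau^2$ coordinates pass screening. Likewise, each centering step makes at most $4/\eta^2$ updates.

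Let $L_r$ be the sets of size $r$ in $L$. While $|L|\le M$, we claim that for all real vectors $v$,
$$\mathbb E\Big(\sum_{S\in L_r}v_S\phi_S\Big)^2\le(1+r\eta M)\|v\|_2^2.\tag{5}$$
This is clear for $r=0$. For $r\ge1$, group the sets by their largest element $i$. Each group is $x_i-p_i$ times a combination from $L_{r-1}$, and $|x_i-p_i|\le1$. By induction, the squared norms of the groups sum to at most $(1+(r-1)\eta M)\|v\|_2^2$.

If $\max T<\max S=i$, then centering at iteration $i$ ensured $|\mathbb E\phi_S\phi_T|\le\eta$. The cross terms therefore add at most $\eta\|v\|_1^2\le\eta M\|v\|_2^2$. This proves (5).

Now take $v_S=\mathbb E[y\phi_S]$. Then $\|v\|_2^2=\mathbb E[y\sum_S v_S\phi_S]\le\sqrt2\,\|v\|_2$, so $\|v\|_2^2\le2$. For $r\ge1$ each $|v_S|\ge\tau/2$, so $|L_r|\le8/\tau^2$. Thus $|L|\le M$ implies $|L|\le M-1$. Since $L$ grows one set at a time, it never exceeds $M-1$.

Consequently, the ideal run makes at most $n_{\rm test}=2d+R^{O(1)}$ tests, of which at most $n_{\rm pass}=R^{O(1)}$ pass.

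**Step 2: second moments stay fresh.** Condition on the test thresholds. Define $p_i$ for every $i$ as the function that centering would produce, whether or not $i$ passes screening. Let $\mathcal G_i$ be the $\sigma$-field generated by all the means $a_1,\dots,a_d$ and the laws $\nu_1,\dots,\nu_{i-1}$.

Every statistic used before iteration $i$ has the form $\mathbb E[\psi_0+y\psi_1]$, where $\psi_0$ and $\psi_1$ are functions of $x_1,\dots,x_{i-1}$. Since $f$ is multilinear, such a statistic depends on $\nu_i,\dots,\nu_d$ only through their means. The centering statistics at iteration $i$ involve no label and are affine in $x_i$.

By induction over the tests, $p_i$ and the state before iteration $i$ are $\mathcal G_i$-measurable. Given $\mathcal G_i$, the second moment $b_i$ has density at most $\kappa$.

**Step 3: important monomials are found.** If $b$ has density at most $\kappa$ and $u\ne0$, then for all $v$,
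$$\mathbb E|ub+v|^{-1/2}\le|u|^{-1/2}\int_{-1/(2\kappa)}^{1/(2\kappa)}\kappa|w|^{-1/2}\,dw=\sqrt{8\kappa}\,|u|^{-1/2}.\tag{6}$$

Write $f=\sum_Sf_Sx^S$. Call $S$ *heavy* if $|f_S|\,\mathbb E[(z^S)^2]\ge\gamma$. Fix a heavy $S$ and a nonempty subset $T=\{i_1<\dots<i_r\}$ of $S$. Define
$$Q(a)=\mathbb E[(z^T)^2\,\partial_Tf(x)]=\sum_{S'\supseteq T}f_{S'}\,\mathbb E[z^{S'}z^T]\,a^{S'\setminus T}.$$
Since $z\in[0,1]^d$, the coefficient of $a^{S\setminus T}$ has magnitude at least $\gamma$. By Taylor expansion about $a$, that coefficient equals
$$\sum_{V\supseteq S\setminus T}(-a)^{V\setminus S}\,\partial_VQ(a).$$
Only a fixed family of at most $s2^k$ sets $V$ can contribute, each of size at most $k-r$. Hence $\sqrt\gamma\le\sum_V|\partial_VQ(a)|^{1/2}$.

The derivative $\partial_VQ$ does not depend on the variables in $V$. Applying (6) to those variables one at a time gives $\mathbb E|\partial_VQ/Q|^{1/2}\le(8\kappa)^{|V|/2}$. Therefore
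$$\mathbb E|Q|^{-1/2}\le s2^k(8\kappa)^{(k-r)/2}/\sqrt\gamma.\tag{7}$$

Put $T_j=\{i_1,\dots,i_j\}$, and define
$$Y_j=\mathbb E\big[(z^{T\setminus T_j})^2\;\partial_{T\setminus T_j}f(x)\;\phi_{T_j}(x)\big],$$
where the expectation is over one example. Then $Y_0=Q$ and $Y_r=\mathbb E[y\phi_T]$.

For $i=i_j$, the integrand of $Y_j$ is quadratic in $\xi_i$. The coefficient of $\xi_i^2$ is the integrand of $Y_{j-1}$. The integrand is also multilinear in the later noise variables. By Step 2,
$$Y_j=b_i\,Y_{j-1}+Z_j,$$
where $Y_{j-1}$ and $Z_j$ are $\mathcal G_i$-measurable. Applying (6) $r$ times and then (7) gives $\mathbb E|Y_r|^{-1/2}\le G$, with the expectation now over the perturbation. By Markov's inequality,
$$\Pr\big[\,|\mathbb E[y\phi_T]|<\tau\,\big]\le G\sqrt\tau.$$

For $i\in S$, the screening statistic $\mathbb E[(y-h)x_i]$ equals $b_iQ$ plus a $\mathcal G_i$-measurable term, where $Q$ is formed with $T=\{i\}$. It therefore obeys the same bound.

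Take a union bound over the at most $2sk$ elements and nonempty prefixes of heavy sets. With probability at least $1-\delta/4$, all these statistics have magnitude at least $\tau$. By induction along prefixes, every heavy set then enters $L$.

**Step 4: the sample reproduces the ideal run.** This step uses random thresholds as in replicable learning [16] and the sparse vector technique [8].

The distribution function $F$ of $1-E/\Lambda$ satisfies $F(u+w)\le e^{\Lambda w}F(u)$ for $w\ge0$. Also, $U$ differs from $1-E/\Lambda$ with probability $e^{-\Lambda/2}$. So whenever $\Lambda w\le1$,
$$\Pr[\,|U-u|\le w\,]\le3\Lambda w\Pr[U\le u]+4e^{-\Lambda/2}.$$
Apply this to each ideal test, conditionally on the earlier ones. The probability that some test at scale $\theta$ has its threshold within $w\theta$ of its expectation is at most
$$3\Lambda w\,n_{\rm pass}+4n_{\rm test}\,e^{-\Lambda/2}.$$
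Choose $\Lambda=2\ln(32n_{\rm test}/\delta)$ and $w=\delta/(24\Lambda n_{\rm pass})$. The bound is then $\delta/4$.

The ideal run does not depend on the sample, and its test functions are bounded by $2$. By Hoeffding's inequality,
$$O\big((w\eta)^{-2}\log(n_{\rm test}/\delta)\big)=R^{O(1)}\log^3d$$
examples estimate all their means to within $w\eta$, with probability at least $1-\delta/4$. Since $\eta\le\tau$, the actual run then agrees with the ideal run, test by test.

**Step 5: error and running time.** Each term of $f$ that is not heavy has squared norm at most $s\gamma$. Deleting all such terms therefore costs at most $s^3\gamma=\epsilon/2$ in squared error. The remaining polynomial has weight at most $s$ and is supported on $L$.

Excess squared loss over $f$ equals $\mathbb E(\hat f-f)^2$. Constrained least squares on the at most $M$ bounded features comes within $\epsilon/2$ of the best such polynomial, with probability at least $1-\delta/4$, using $R^{O(1)}$ examples and time. The four failure probabilities sum to $\delta$.

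Finally, store the values of $h$, $p_i$ and $\phi_S$ on the sample. Screening reads each nonzero entry $O(1)$ times. Only $R^{O(1)}$ coordinates pass screening, and all other work takes $R^{O(1)}$ operations per example. ∎
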